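\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\Rd}{{\mathbb R^d}}
\newcommand{\Act}{\mathbb U}
\newcommand{\Exp}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Uadm}{\mathfrak U}
\newcommand{\Usm}{\mathfrak U_{\mathsf{sm}}}
\newcommand{\Uopt}{\mathfrak U^*_{\mathsf{sm}}}
\newcommand{\sL}{\mathscr L}
\newcommand{\sE}{\mathscr E}
\newcommand{\sF}{\mathfrak F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\Lyap}{\mathcal V}
\newcommand{\D}{\,\mathrm d}
\newcommand{\ut}{{\underline t}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
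\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[First-Order Loss of Discrete-Time Policies]
{The First-Order Loss of Discrete-Time Policies for Uniformly Nondegenerate
Diffusions with Smooth or Strongly Convex Drift Control: Discounted and Average Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pradhan and Y\"uksel proved that an optimal policy of the Markov chain obtained by
sampling a controlled diffusion with period $h$ is near optimal for the diffusion as
$h\to0$. We identify the leading term of the error, for discounted and ergodic cost in
$\Rd$. The coefficients are bounded and Lipschitz, the noise is uncontrolled and
uniformly nondegenerate, the cost is bounded with a Lipschitz constant of polynomial
growth, and a Lyapunov condition holds in the ergodic case. In addition, either the
action-dependent parts of the drift and cost have two continuous state derivatives of
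polynomial growth, or the model is affine in the action apart from a strongly convex
action cost. We show that the optimal value of the chain has a first-order expansion,
that its optimal policies lose $O(h)$ in the diffusion, and that the best sampled
control loses $\kappa^*h+o(h)$ with an explicit $\kappa^*$. If the optimal action is
unique almost everywhere, the optimal policies of the chain attain $\kappa^*$. An
example shows that they can miss it otherwise. No regularity of the optimal feedback
or of its switching set is assumed.
\end{abstract}
\maketitle

\section{Introduction}
This paper determines, to first order in the sampling period $h$, what is lost when a
diffusion with discounted or ergodic cost is run with a policy designed for its
sampled Markov chain.

\subsection{Literature Review}
Approximation of controlled diffusions by Markov chains through weak convergence is
developed in \cite{KD}. Pradhan and Y\"uksel \cite{PY} apply this method to the chain
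obtained by holding the action for a time $h$. They prove convergence of the optimal
values and near optimality of the optimal policies of the chain, for discounted cost
\cite[Theorems 4.3, 4.4]{PY} and for ergodic cost \cite[Theorems 5.4, 5.5]{PY}. Their
results carry no rate. Learning algorithms based on this chain are studied in
\cite{BK,BKPY}.

For finite horizon problems, possibly degenerate and with controlled noise, Krylov
\cite{Kr} bounded the cost of restricting to piecewise constant controls by
$O(h^{1/6})$. Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to
$O(h^{1/4})$, and noted that the order is $h$ if the data and value functions are
assumed smooth enough. Jia, Ouyang and Zhang \cite{JOZ} obtain order $h$ for sampling a
fixed, sufficiently regular randomized policy. For nondegenerate discounted problems,
Pham, Zhang and Zhu \cite{PZZ} bound the loss of the optimal policy of an
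entropy-regularized chain. With the best temperature their bound is $h^{1/(N+1)}$ up to
a logarithm, where $N$ is the dimension of the action. All of these are upper bounds.

Leading terms are known in other settings: for the Euler scheme of a smooth
uncontrolled diffusion \cite{TT}, and for a scalar stopping problem, where local time
enters \cite{DW}. For the effect of the sampling period in linear stochastic control
see, e.g., \cite{Le}. The result closest in form to ours is that of Zhong and Ouyang
\cite{ZO} on finite horizon risk-sensitive control of a finite-state jump process. They
find the order $h$ cost of holding actions through an auxiliary problem over the
optimal actions, and show that ties can make a natural policy lose more. Both features
reappear below. For a finite-state process the error can be expanded step by step. For a
diffusion, the one-step error is in general not of the same order at all states, and
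its normalized limit can be a singular measure.

Our main estimate uses the forward--backward martingale decomposition of Lyons and
Zheng \cite{LZ}. That one Sobolev derivative suffices for an order $h$ error in Riemann
sums along a stationary reversible diffusion is known from Altmeyer and Chorowski
\cite{AC}. We need a bilinear version that holds from a fixed initial state and
uniformly over controls. The compactness argument for occupation measures is standard;
see \cite{ABG}.

\subsection{Contributions}
We work with the model and the chain of \cite{PY}, under Assumptions (A1), (A2) of
Section~\ref{S2}, the Lyapunov condition (A3) for ergodic cost, and either a smoothness
condition (B1) or a convexity condition (B2). Call the excess of the cost of a control
over the optimal cost of the diffusion its \emph{loss}. For both criteria we prove the
following.
\begin{itemize}
\item The optimal value of the chain differs from that of the diffusion by
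$\lambda^*h+o(h)$. The least loss among all controls held for periods of length $h$,
including randomized and history-dependent ones, is $\kappa^*h+o(h)$
(Theorems~\ref{TD1} and~\ref{TE1}).
\item Every optimal policy of the chain loses $O(h)$. If the optimal action is unique
almost everywhere, a policy whose cost in the chain exceeds the optimum by
$\varepsilon_h=O(h)$ has
\[
\text{loss}=\varepsilon_h+\kappa^*h+o(h)
\]
(Theorems~\ref{TD2} and~\ref{TE2}). In that case the optimal policies of the chain
cannot be improved to first order by any sampled control.
\item Under (B1), $\kappa^*$ is computed from a nonnegative measure. For scalar
bang--bang control this is an explicit surface measure, without any assumption on the
switching set (Theorem~\ref{TC1}). Under (B2), $\kappa^*>0$ unless a constant action is
optimal (Theorem~\ref{TC2}).
\end{itemize}
The diffusion matrix and the action-independent parts of the data need not be
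differentiable. Under (B2) none of the data need be.

Our hypotheses are stronger than those of \cite{PY} in three respects: uniform rather
than local nondegeneracy, polynomial growth bounds, and (B1) or (B2). Some strengthening
is unavoidable, since under the hypotheses of \cite{PY} the discounted loss can tend to
zero arbitrarily slowly (Example~\ref{X3}). Also, the loss divided by $h$ may have no
limit if $C^2$ is relaxed to $C^{1,1}$ in (B1) (Example~\ref{X2}). We do not know
whether uniform nondegeneracy is needed.

\subsection*{Notation:}
\begin{itemize}
\item $\br{x}=(1+|x|^2)^{1/2}$, and $B_r(x)$ is the open ball of radius $r$ about $x$.
\item Always $0<h\le1$, and $\ut=h\lfloor t/h\rfloor$.
\item A function $F(x,\zeta)$ has \emph{polynomial growth} if $|F|\le C\br{x}^C$. It is
\emph{polynomially Lipschitz} if it is continuous and
$|F(x,\zeta)-F(y,\zeta)|\le C(\br{x}+\br{y})^C|x-y|$.
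\item Derivatives act on the state variable only. Functions of the action are extended
to probability measures on the action set by integration.
\item Constants $C$ may depend on the data and on a compact set containing the initial
state. They never depend on $h$, the control or the time horizon.
\end{itemize}

\section{Description of the problem}\label{S2}
Let $\Act$ be a compact metric space, and consider
\begin{equation}\label{SDE}
\mathrm dX_t=b(X_t,U_t)\D t+\sigma(X_t)\D W_t,\qquad X_0=x\in\Rd .
\end{equation}
Here $W$ is a $d$-dimensional Wiener process for a filtration $(\sF_t)$. The set $\Uadm$
of admissible controls consists of the progressively measurable
$\mathcal P(\Act)$-valued processes. The set $\Usm$ of stationary Markov controls
consists of the Borel maps $v\colon\Rd\to\mathcal P(\Act)$, used as $U_t=v(X_t)$. The
running cost is $c\colon\Rd\times\Act\to[0,\infty)$. Put
\[
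a=\tfrac12\sigma\sigma^{\mathsf T},\qquad
\sL_\zeta f=\Tr(a\nabla^2f)+b(\cdot,\zeta)\cdot\nabla f,\qquad
\sL G(x,\zeta)=\bigl(\sL_\zeta G(\cdot,\zeta)\bigr)(x),
\]
and write $\sL_v$ for the generator under $v\in\Usm$. We assume throughout:
\begin{itemize}
\item[(A1)] $b$ and $\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in
$\zeta$. The cost $c$ is bounded and polynomially Lipschitz.
\item[(A2)] $a(x)\ge a_0\,\mathrm{Id}$ for some $a_0>0$ and all $x$.
\end{itemize}
For ergodic cost we also assume the stability condition of \cite{PY}, which after adding
a constant to the Lyapunov function reads:
\begin{itemize}
\item[(A3)] There are $C_0,C_1>0$ and $\Lyap\in C^2(\Rd)$ with $\Lyap\ge1$,
$\Lyap(x)\to\infty$ as $|x|\to\infty$, and $\sL_\zeta\Lyap\le C_0-C_1\Lyap$ for all
$\zeta$.
\end{itemize}
Finally, we suppose that $b=b_0(x)+b_1(x,\zeta)$ and $c=c_0(x)+c_1(x,\zeta)$, where
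\emph{one} of the following holds.
\begin{itemize}
\item[(B1)] $b_1$, $c_1$ and their first two derivatives in $x$ are jointly continuous
and have polynomial growth.
\item[(B2)] $\Act\subset\RR^N$ is convex, $b_1=B(x)\zeta$ and
$c_1=\gamma(x)\cdot\zeta+\ell(\zeta)$. Here $B$ and $\gamma$ are polynomially Lipschitz,
$\ell$ is continuous, and $\ell-\frac\eta2|\zeta|^2$ is convex for some $\eta>0$.
\end{itemize}

\noindent\textbf{Discounted Cost Criterion:} For $\alpha>0$,
\[
\cJ_\alpha^U(x)=\Exp\int_0^\infty e^{-\alpha t}c(X_t,U_t)\D t,\qquad
V_\alpha(x)=\inf_{U\in\Uadm}\cJ_\alpha^U(x).
\]
\textbf{Ergodic Cost Criterion:}
\[
\sE(x,U)=\limsup_{T\to\infty}\frac1T\,\Exp\int_0^Tc(X_t,U_t)\D t,\qquad
\sE^*=\inf_{x\in\Rd}\inf_{U\in\Uadm}\sE(x,U).
\]

We use the following results from \cite[Theorems 3.5.6, 3.7.11, 3.7.12]{ABG}, also stated
in \cite[Theorems 4.1, 5.1]{PY}. They concern the equation
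\begin{equation}\label{HJB}
\min_{\zeta\in\Act}\Delta(x,\zeta)=0,\qquad
\Delta(x,\zeta):=\sL_\zeta V(x)+c(x,\zeta)-\alpha V(x)-\rho .
\end{equation}
In the \emph{discounted case} we set $\rho=0$, and $V=V_\alpha$ is a bounded $C^2$
solution. In the \emph{ergodic case} we assume (A3) and set $\alpha=0$. Then there is a
unique solution $(V,\rho)$ with $V\in C^2$, $V(0)=0$ and $V/\Lyap\to0$ at infinity, and
$\rho=\sE^*$. Moreover, each $v\in\Usm$ has a unique invariant probability measure
$\mu_v$. In both cases, the optimal stationary Markov controls are those that agree
almost everywhere with a member of the nonempty set
\[
\Uopt=\{v\in\Usm:\ \Delta(y,v(y))=0\text{ for all }y\in\Rd\}.
\]
Define
\begin{equation}\label{QH}
Q=b_1\cdot\nabla V+c_1,\qquad H=\min_{\zeta}Q(\cdot,\zeta).
\end{equation}
Since $\Delta-Q$ does not depend on $\zeta$, we have $\Delta=Q-H$. The occupation measure
of $v\in\Usm$ is, in the discounted and ergodic cases respectively,
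\[
\xi_v(K)=\Exp_x^v\int_0^\infty e^{-\alpha t}K(X_t,v(X_t))\D t,\qquad
\xi_v(K)=\int K(y,v(y))\,\mu_v(\mathrm dy).
\]

Under (B2), $Q=g\cdot\zeta+\ell(\zeta)$ with $g=B^{\mathsf T}\nabla V+\gamma$. By strong
convexity, $z\cdot\zeta+\ell(\zeta)$ has a unique minimizer $\Phi(z)$. The map $\Phi$ is
Lipschitz and is the gradient in $z$ of the minimum value. Hence $\Uopt$ consists of
$v=\Phi\circ g$ alone, and
\begin{equation}\label{conv}
\Delta(y,\zeta)\ge\tfrac\eta2|\zeta-v(y)|^2 .
\end{equation}

\subsection*{Approximating Controlled Markov Chains:}
Let $\Uadm^h$ be the set of $\Act$-valued admissible controls with $U_t=U_\ut$ for all
$t$. Under these controls $(X_{kh})$ is the controlled Markov chain of \cite{PY}. Its
costs are
\[
\cJ_{\alpha,h}^U(x)=\Exp\sum_{k\ge0}e^{-\alpha kh}h\,c(X_{kh},U_{kh}),\qquad
\sE_h(x,U)=\limsup_{n\to\infty}\frac1n\,\Exp\sum_{k<n}c(X_{kh},U_{kh}),
\]
with infima $\cJ^*_{\alpha,h}(x)$ and $\sE_h^*(x)$ over $\Uadm^h$. We write $v^{h*}$ for
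any optimal policy of the chain; see \cite[Theorems 4.2, 5.3]{PY}. The \emph{sampled
version} of $v\in\Usm$ draws $U_{kh}$ from $v(X_{kh})$, with independent randomization at
each step.

\section{Supporting Results}
This section treats the two cases together. Set $p=2d+2$. We use two classical facts about
an operator $A=\Tr(a\nabla^2)+\tilde b\cdot\nabla$ with $\tilde b$ bounded and Borel.

First, its martingale problem is well posed. Since $a$ is Lipschitz, $A$ is a divergence
form operator with bounded coefficients, so the transition density $q_t(x,y)$ is
continuous and satisfies Aronson's bounds \cite{Ar,St}:
\begin{equation}\label{Aron}
C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le q_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},
\qquad x,y\in\Rd,\ 0<t\le1 .
\end{equation}
Second, by \cite[Theorem 9.11]{GT}, with $C_r$ independent of $y$,
\begin{equation}\label{CZ}
\norm{u}_{W^{2,p}(B_r(y))}\le
C_r\bigl(\norm{u}_{L^p(B_{r+1}(y))}+\norm{Au}_{L^p(B_{r+1}(y))}\bigr).
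\end{equation}

\begin{lemma}\label{L1}
For each $k\ge1$ and $U\in\Uadm$ we have $\Exp\br{X_t}^k\le C_k(1+t)^k$, and in the ergodic
case $\Exp\br{X_t}^k\le C_k$. In both cases $V\in W^{3,p}_{\rm loc}$, and
$y\mapsto\norm{V}_{W^{3,p}(B_1(y))}$ has polynomial growth. In particular $V$, $\nabla V$,
$Q$ and $H$ are polynomially Lipschitz.
\end{lemma}

\begin{proof}
The first bound holds because $b$ and $\sigma$ are bounded. In the rest of this proof the
constants do not depend on $x$. Fix $v\in\Uopt$.

\textbf{Step-1:} Consider the ergodic case. By (A3),
$\Exp\Lyap(X_t)\le C_0/C_1+e^{-C_1t}\Lyap(x)$. At $t_x=C_1^{-1}\log\Lyap(x)$ the right
side is a constant, so $X_{t_x}$ lies in a fixed ball with probability at least $1/2$.
As $\Exp|X_t-x|\le C(1+t)$, we get $|x|\le C(1+t_x)$. Thus $\br{\cdot}^k\le C_k\Lyap$,
which gives the second moment bound.

\textbf{Step-2:} Still in the ergodic case, apply It\^o's formula under $v$ up to the exit
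time $\tau_r$ from $B_r(0)$. Since $V/\Lyap\to0$ and
$\Exp\Lyap(X_{t\wedge\tau_r})\le\Lyap(x)+C_0t$, we may let $r\to\infty$. This gives
\[
|V(x)|\le\Exp_x^v|V(X_t)|+t\norm{c}_\infty .
\]
The choice $t=t_x$ yields $|V|\le C(1+\log\Lyap)$. The lower bound in \eqref{Aron} and
$\Exp_0^v\Lyap(X_1)<\infty$ show that $\Lyap(y)e^{-C_2|y|^2}$ is integrable for some $C_2$.
Now take $t=1$, and use the upper bound in \eqref{Aron} together with
$\log\Lyap(y)\le C_2|y|^2+\Lyap(y)e^{-C_2|y|^2}$. We obtain $|V(x)|\le C\br{x}^2$. In the
discounted case $V$ is bounded.

\textbf{Step-3:} By \eqref{HJB} and \eqref{CZ} with $A=\sL_v$,
$\norm{V}_{W^{2,p}(B_3(y))}\le C\br{y}^2$. Write \eqref{HJB} as $\Tr(a\nabla^2V)=\psi$,
where $\psi=\alpha V+\rho-\min_\zeta[b\cdot\nabla V+c]$. This function is locally Lipschitz,
with $|\nabla\psi|\le C(|\nabla V|+|\nabla^2V|+\br{\cdot}^C)$. The difference quotients
$\delta_zV=(V(\cdot+z)-V)/|z|$ satisfy
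\[
\Tr(a\nabla^2\delta_zV)=\delta_z\psi-\Tr\bigl(\delta_za\,\nabla^2V(\cdot+z)\bigr).
\]
Apply \eqref{CZ} and let $z\to0$ to get the $W^{3,p}$ bound. The last assertion follows from
Sobolev's embedding, since $p>d$.
\end{proof}

Let $\varpi$ be the probability density proportional to $\br{x}^{-m}$, and write
$\norm{\cdot}$ for the norm of $L^p(\varpi)$. We fix $m>d+1$ so large that the finitely many
polynomial bounds derived from the data and $V$ in this paper, and their products with
$\nabla^3V$, lie in $L^p(\varpi)$. Let $\cW$ be the Sobolev space with norm
$\norm f+\norm{\nabla f}$, whose elements we take continuous. Let $\cK$ be the space of
Borel functions $K(x,\zeta)$ that are continuous in $\zeta$ and satisfy
$\norm K:=\norm{\max_\zeta|K(\cdot,\zeta)|}<\infty$. By truncation and mollification,
$C_c^\infty(\Rd)$ is dense in $\cW$ and $C_c(\Rd\times\Act)$ is dense in $\cK$.

The operator $A_0f=\varpi^{-1}\operatorname{div}(\varpi a\nabla f)$ has the form above, with
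a bounded drift. Its diffusion is the one associated with the symmetric Dirichlet form
$\int a\nabla f\cdot\nabla f\,\varpi\D x$; see \cite{FOT}. Let $\QQ$ be its law on
$C([0,1];\Rd)$ with initial density $\varpi$. Then $\QQ$ is stationary and invariant under
time reversal. Put $\Lambda(t)=(1+t)^m$ in the discounted case and $\Lambda(t)=1$ in the
ergodic case.

\begin{lemma}\label{L2}
For $U\in\Uadm$, $t>0$ and any Borel function $\Psi$ on $C([0,1];\Rd)$,
\[
\Exp|\Psi(X_{t+\cdot})|\le C(t\wedge1)^{-d/p}\Lambda(t)\,\norm{\Psi}_{L^{p/2}(\QQ)} .
\]
\end{lemma}

\begin{proof}
Let $s=t\wedge1$. By Girsanov's theorem there is a probability $\tilde{\mathbb P}$, equal to
$\mathbb P$ on $\sF_{t-s}$, under which $X$ has generator $A_0$ on $[t-s,t+1]$. The drifts and
$\sigma^{-1}$ are bounded, so each moment of $\mathrm d\mathbb P/\mathrm d\tilde{\mathbb P}$
under $\tilde{\mathbb P}$ is bounded by a constant. From \eqref{Aron} and
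$\br y\le2\br z\br{y-z}$, the transition density of $A_0$ satisfies
$q_s(z,y)\le Cs^{-d/2}\br z^m\varpi(y)$. By Lemma~\ref{L1}, the $\tilde{\mathbb P}$-law of
$X_{t+\cdot}$ is therefore at most $Cs^{-d/2}\Lambda(t)\,\QQ$. H\"older's inequality with
exponent $p/2$ completes the proof.
\end{proof}

Let $\omega(t)=e^{-\alpha t}$ in the discounted case. In the ergodic case let
$\omega=T^{-1}1_{[0,T)}$, where $T\in h\mathbb N$ and $T\ge1$. For $U\in\Uadm^h$ put
\[
I(K)=\Exp\int_0^\infty\omega(t)K(X_t,U_t)\D t,\qquad
\hat I(K)=\Exp\int_0^\infty\omega(t)K(X_\ut,U_t)\D t .
\]
Since $\ut\ge t/2$ for $t\ge h$, Lemma~\ref{L2} gives
\begin{equation}\label{Kry}
I(|K|)\le C\norm K,\qquad \hat I(|K|)\le C\norm K+h\max_\zeta|K(x,\zeta)| .
\end{equation}

The next theorem is the main estimate. The increments of $f(X)$ over a period have size
$\sqrt h$, but their weighted average has size $h$, although $f$ has only one derivative.

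\begin{theorem}\label{T3}
Let $f,w\in\cW$ with $w$ bounded. For every $U\in\Uadm$,
\begin{align}
\Exp\int_0^\infty\omega(t)\,|f(X_t)-f(X_\ut)|^2\D t&\le Ch\norm{\nabla f}^2,\label{inc1}\\
\Bigl|\Exp\int_0^\infty\omega(t)\,w(X_\ut)\bigl(f(X_t)-f(X_\ut)\bigr)\D t\Bigr|
&\le Ch\norm{\nabla f}\bigl(\norm w_\infty+\norm{\nabla w}\bigr).\label{inc2}
\end{align}
\end{theorem}

\begin{proof}
By homogeneity, assume $\norm{\nabla f}\le1$ and $\norm w_\infty+\norm{\nabla w}\le1$. Morrey's
inequality gives $|f(y)-f(x)|\le C\br y^m$, so the interval $[0,h)$ contributes at most $Ch$ to
both integrals.

\textbf{Step-1:} Work under $\QQ$, and let $\bar X_t=X_{1-t}$. For $f\in C_c^\infty$ let
$M_t=f(X_t)-f(X_0)-\int_0^tA_0f(X_s)\D s$, and define $\bar M$ in the same way from $\bar X$.
These are martingales in the filtrations of $X$ and $\bar X$ respectively. Subtraction gives the
Lyons--Zheng identity
\begin{equation}\label{LZ}
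2\bigl(f(X_t)-f(X_s)\bigr)=(M_t-M_s)-(\bar M_{1-s}-\bar M_{1-t}),\qquad 0\le s\le t\le1 .
\end{equation}
The bracket of $M$ has density $2(a\nabla f\cdot\nabla f)(X_t)$. By the
Burkholder--Davis--Gundy inequality and stationarity,
\begin{equation}\label{BDG}
\norm{M_t-M_s}_{L^p(\QQ)}+\norm{\bar M_t-\bar M_s}_{L^p(\QQ)}\le C\sqrt{t-s}\,\norm{\nabla f}.
\end{equation}
By density, each $f\in\cW$ has such martingales satisfying \eqref{LZ} and \eqref{BDG}. In
particular
\begin{equation}\label{Hol}
\norm{f(X_t)-f(X_s)}_{L^p(\QQ)}\le C\sqrt{t-s}\,\norm{\nabla f}.
\end{equation}
Applying Lemma~\ref{L2} at time $\ut\ge h$ to the squared increment proves \eqref{inc1}.

\textbf{Step-2:} Let $nh\le1$, let $\theta\colon[0,nh]\to[0,1]$ be Borel, and set
\[
\Psi=\int_0^{nh}\theta(t)\,w(X_\ut)\bigl(f(X_t)-f(X_\ut)\bigr)\D t .
\]
Write $w_k=w(X_{kh})$ and
\[
Y_k=\int_{kh}^{(k+1)h}\theta(t)(M_t-M_{kh})\D t,\qquad
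\bar Y_k=\int_{kh}^{(k+1)h}\theta(t)(\bar M_{1-kh}-\bar M_{1-t})\D t .
\]
Both have $L^p(\QQ)$ norm at most $Ch^{3/2}$. By \eqref{LZ},
\[
2\Psi=\sum_{k<n}w_kY_k-\sum_{k<n}w_{k+1}\bar Y_k+\sum_{k<n}(w_{k+1}-w_k)\bar Y_k .
\]
The first sum consists of martingale differences. So does the second, read backwards, because
$w_{k+1}=w(\bar X_{1-(k+1)h})$. By Burkholder's inequality each has $L^p(\QQ)$ norm at most
$C\sqrt n\,h^{3/2}$. By H\"older's inequality and \eqref{Hol} for $w$, the third has
$L^{p/2}(\QQ)$ norm at most $Cnh^2$. Hence
\begin{equation}\label{block}
\norm\Psi_{L^{p/2}(\QQ)}\le Ch\sqrt{nh}.
\end{equation}

\textbf{Step-3:} Put $t_0=h$ and $t_{j+1}=t_j+\min\{t_j,h\lfloor1/h\rfloor\}$. These points lie in
$h\mathbb N$, and $t_{j+1}-t_j\le t_j\wedge1$. On each $[t_j,t_{j+1})$ with $\omega(t_j)>0$, use
Lemma~\ref{L2} and \eqref{block} with $\theta=\omega(t_j+\cdot)/\omega(t_j)$. The contribution of
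$[h,\infty)$ to \eqref{inc2} is then at most
\[
Ch\sum_j\omega(t_j)\Lambda(t_j)(t_j\wedge1)^{1/2-d/p}.
\]
The $t_j$ double until they reach $h\lfloor1/h\rfloor\ge1/2$, and are spaced by that amount
afterwards. As $d/p<1/2$, the sum is bounded uniformly in $h$ and $T$.
\end{proof}

A \emph{sampling sequence} consists of periods $h_n\to0$, initial states $x_n\to x$, controls
$U^n\in\Uadm^{h_n}$ and, in the ergodic case, horizons $T_n\to\infty$. We say that it
\emph{converges to} $v\in\Usm$ if $I(K)\to\xi_v(K)$ for all $K\in\cK$. We omit the index $n$ when
no confusion can arise. Put $\beta_v(f)=\alpha\xi_v(f)-f(x)$ in the discounted case and
$\beta_v(f)=0$ in the ergodic case. Then $\xi_v(\sL f)=\beta_v(f)$ for $f\in C_c^\infty(\Rd)$.

\begin{lemma}\label{L4}
The following hold for every sampling sequence.
\begin{itemize}
\item[(i)] $I(K)-\hat I(K)\to0$ for every locally bounded $K\in\cK$.
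\item[(ii)] A subsequence converges to some $v\in\Usm$. If $\hat I(\Delta)\to0$, one can take
$v\in\Uopt$.
\item[(iii)] If each $U^n$ is the sampled version of one $v\in\Usm$, the sequence converges to $v$.
\end{itemize}
\end{lemma}

\begin{proof}
For $K\in C_c(\Rd\times\Act)$, (i) follows from uniform continuity and
$\Exp|X_t-X_\ut|^2\le Ch$. The general case follows from \eqref{Kry} and density.

By Lemma~\ref{L1} the measures $I$ are tight, so a subsequence has a weak limit $\xi$. By
\eqref{Kry}, its state marginal $\xi_0$ has a density in $L^{p/(p-1)}(\varpi)$ relative to
$\varpi$. Thus $\xi(|K|)\le C\norm K$ on $\cK$, and by density $I(K)\to\xi(K)$ for all $K\in\cK$.
Take any disintegration $\xi=\xi_0(\mathrm dy)v(y)(\mathrm d\zeta)$. We claim that $\xi=\xi_v$.

In the ergodic case, It\^o's formula gives $I(\sL f)=O(1/T)$ for $f\in C_c^\infty$, so
$\xi_0(\sL_vf)=0$. This characterizes invariance \cite[Theorem 2.6.16]{ABG}, and so
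$\xi_0=\mu_v$. In the discounted case we get instead
\begin{equation}\label{LP}
\xi_0(\alpha f-\sL_vf)=f(x),\qquad f\in C_c^\infty .
\end{equation}
For $K\in C_c$, the discounted cost $u$ of $K$ under $v$ is a bounded $W^{2,p}_{\rm loc}$
solution of $\alpha u-\sL_vu=K(\cdot,v(\cdot))$ \cite[Section A.3]{ABG}. By \eqref{CZ}, it is a
limit of $C_c^\infty$ functions in $W^{2,p}(\varpi)$. So \eqref{LP} holds for $u$, which says that
$\xi(K)=\xi_v(K)$. The claim is proved.

If $\hat I(\Delta)\to0$, then $\xi(\Delta)=0$ by (i). Changing $v$ on a $\xi_0$-null set, we may
take $v\in\Uopt$. This proves (ii). For (iii), let $K\in C_c$ and $\bar K(y)=K(y,v(y))$. Then
$\hat I(K)=\hat I(\bar K)$. By (i), every subsequential limit satisfies $\xi(K)=\xi(\bar K)$, so it
is disintegrated by $v$ and equals $\xi_v$.
\end{proof}

For $U\in\Uadm^h$ define
\[
R=h^{-1}\hat I(\Delta)\ge0,\qquad \Theta(F)=h^{-1}\bigl(I(F)-\hat I(F)\bigr).
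\]
The number $R$ measures how far the actions are from optimal when they are chosen, and $\Theta$
measures the effect of holding them.

\begin{theorem}\label{T5}
Let $(F,f,G)$ be $(\Delta,-H,Q)$ or $(c,c_0,c_1)$, so that $F=f+G$. For all $U\in\Uadm^h$,
\[
|\Theta(F)|\le C(1+\sqrt R).
\]
Along a sampling sequence that converges to $v\in\Uopt$ and has $R$ bounded,
\begin{equation}\label{Thv}
\Theta(F)\to\Theta_v(F):=\tfrac12\xi_v(\sL G)+\tfrac12\beta_v(f).
\end{equation}
Under \textup{(B2)}, where $G=\varphi(x)\cdot\zeta+\ell(\zeta)$ with $\varphi\in\cW^N$, the
term $\xi_v(\sL G)$ is defined by extending $\varphi\mapsto\xi_v(\zeta\cdot\sL_\zeta\varphi)$
continuously from $(C_c^\infty)^N$ to $\cW^N$.
\end{theorem}

\begin{proof}
\textbf{Step-1:} Let $G$ be any function such that $G$ and $\nabla G$ are continuous with
polynomial growth, and $G$, $\nabla G$ and the weak Hessian $\nabla^2G$ belong to $\cK$. Under (B1),
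Lemma~\ref{L1} shows that $Q$ and $c_1$ are of this kind. The action is constant on $[\ut,t]$, so
\[
\Exp\bigl[G(X_t,U_t)-G(X_\ut,U_t)\bigr]=\int_\ut^t\Exp\,\sL G(X_s,U_s)\D s .
\]
Indeed, this is It\^o's formula for the mollifications $G^\epsilon$ of $G$ in $x$. It passes to
the limit by Lemmas~\ref{L1} and~\ref{L2}, since $\sL G^\epsilon\to\sL G$ in $\cK$. By Fubini's
theorem, $\Theta(G)=J(\sL G)$, where
\[
J(K)=\Exp\int_0^\infty\omega_h(s)K(X_s,U_s)\D s,\qquad
\omega_h(s)=\frac1h\int_s^{\underline s+h}\omega(t)\D t .
\]
Since $0\le\omega_h\le\omega$, we have $|J(K)|\le C\norm K$. Over each sampling interval,
$\int\omega_h=(\frac12+O(h))\int\omega$. For $K\in C_c$, uniform continuity therefore gives
$J(K)=\frac12\hat I(K)+o(1)\to\frac12\xi_v(K)$. By density, $J(K)\to\frac12\xi_v(K)$ on all of
$\cK$. Thus $\Theta(G)$ is bounded and tends to $\frac12\xi_v(\sL G)$.

\textbf{Step-2:} For $f\in C_c^\infty$, Step-1 gives $\Theta(f)\to\frac12\beta_v(f)$. By
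\eqref{inc2} with $w=1$, $|\Theta(f)|\le C\norm{\nabla f}$ on $\cW$. As $\beta_v$ is continuous
on $\cW$, the convergence extends to all $f\in\cW$, in particular to $-H$ and $c_0$. This proves
the theorem under (B1).

\textbf{Step-3:} Assume (B2). The optimal feedback $v$ is bounded and belongs to $\cW^N$. Write
$U_t=v(X_\ut)+e_t$. By \eqref{conv}, $\Exp\int\omega|e_t|^2\D t\le2hR/\eta$. Use \eqref{inc2}
for the part containing $v(X_\ut)$, and \eqref{inc1} with the Cauchy--Schwarz inequality for the
part containing $e_t$. This gives
\[
|\Theta(\varphi\cdot\zeta)|\le C\norm{\nabla\varphi}(1+\sqrt R),\qquad\varphi\in\cW^N .
\]
For $\varphi\in(C_c^\infty)^N$, Step-1 gives
$\Theta(\varphi\cdot\zeta)\to\frac12\xi_v(\zeta\cdot\sL_\zeta\varphi)$. Along the sampled version
of $v$, for which $R=0$, the bound shows that this limit is a continuous functional of $\varphi$.
Whenever $R$ is bounded, the same bound extends the convergence to $\cW^N$. Since
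$\Theta(\ell)=0$, the proof is complete.
\end{proof}

\section{Analysis of Discounted Cost Criterion}
For $v\in\Uopt$ and an initial state $x$, define
\[
\kappa(v)=\Theta_v(\Delta),\qquad
\lambda(v)=\Theta_v(\Delta)-\Theta_v(c)+\tfrac\alpha2V_\alpha(x).
\]
Since $\xi_v(c)=V_\alpha(x)$, formula \eqref{Thv} gives
\begin{equation}\label{coefD}
\kappa(v)=\tfrac12H(x)+\tfrac12\xi_v(\sL Q-\alpha H),\qquad
\lambda(v)=\kappa(v)+\tfrac12c_0(x)+\tfrac12\xi_v(\alpha c_1-\sL c_1).
\end{equation}
Let $\kappa^*(x)$ and $\lambda^*(x)$ be their infima over $\Uopt$. We first expand the optimal
values.

\begin{theorem}\label{TD1}
Assume \textup{(A1)}, \textup{(A2)}, and \textup{(B1)} or \textup{(B2)}. Both infima are attained,
and locally uniformly in $x$,
\[
\cJ^*_{\alpha,h}(x)=V_\alpha(x)+\lambda^*(x)h+o(h),\qquad
\inf_{U\in\Uadm^h}\cJ_\alpha^U(x)=V_\alpha(x)+\kappa^*(x)h+o(h).
\]
\end{theorem}

\begin{proof}
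\textbf{Step-1:} For $U\in\Uadm^h$ put
\[
L=h^{-1}\bigl(\cJ_\alpha^U(x)-V_\alpha(x)\bigr),\qquad
\hat L=h^{-1}\bigl(\cJ_{\alpha,h}^U(x)-V_\alpha(x)\bigr).
\]
It\^o's formula, \eqref{HJB} and Lemma~\ref{L1} give
$\cJ^U_\alpha(x)=I(c)=V_\alpha(x)+I(\Delta)$. Also
$\cJ_{\alpha,h}^U(x)=\frac{\alpha h}{1-e^{-\alpha h}}\hat I(c)$. Hence
\[
L=R+\Theta(\Delta),\qquad \hat L=L-\Theta(c)+\bigl(\tfrac\alpha2+O(h)\bigr)\hat I(c).
\]
As $\hat I(c)$ is bounded, Theorem~\ref{T5} yields
\begin{equation}\label{key1}
|L-R|+|\hat L-R|\le C(1+\sqrt R).
\end{equation}
In particular, $L$ and $\hat L$ are at least $R/2-C$. Along a sampling sequence that converges to
$v\in\Uopt$ with $R\to R_\infty<\infty$, we have $\hat I(c)\to V_\alpha(x)$, and so
\begin{equation}\label{key2}
L\to R_\infty+\kappa(v),\qquad \hat L\to R_\infty+\lambda(v).
\end{equation}

\textbf{Step-2:} Let $h_n\to0$ and $x_n\to x$. The sampled version of any $v\in\Uopt$ has $R=0$.
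By Lemma~\ref{L4}(iii) and \eqref{key2}, $\limsup\inf_U\hat L\le\lambda^*(x)$.

Conversely, choose $U^n$ with $\hat L\le\inf_U\hat L+h_n$. By \eqref{key1}, $R$ is bounded, so
$\hat I(\Delta)\to0$. By Lemma~\ref{L4}(ii), every subsequence has a further subsequence along
which $\hat L\to R_\infty+\lambda(v)\ge\lambda^*(x)$ for some $v\in\Uopt$. Therefore
$\inf_U\hat L\to\lambda^*(x)$, and this $v$ attains $\lambda^*(x)$. The same argument applies to $L$
and $\kappa$. Convergence along all sequences $h_n\to0$, $x_n\to x$ implies locally uniform
convergence.
\end{proof}

We now turn to the performance in the diffusion of policies designed for the chain.

\begin{theorem}\label{TD2}
Assume \textup{(A1)}, \textup{(A2)}, and \textup{(B1)} or \textup{(B2)}. Fix $x$, let
$U^h\in\Uadm^h$, and put
\[
\varepsilon_h=\cJ_{\alpha,h}^{U^h}(x)-\cJ_{\alpha,h}^*(x),\qquad
D_h=\cJ_\alpha^{U^h}(x)-V_\alpha(x).
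\]
\begin{itemize}
\item[(i)] $|D_h-\varepsilon_h|\le C(h+\sqrt{h\varepsilon_h})$.
\item[(ii)] If $\varepsilon_h=o(h)$, every limit point of $D_h/h$ as $h\to0$ equals $\kappa(v)$ for
some $v\in\Uopt$ that minimizes $\lambda$.
\item[(iii)] If $\varepsilon_h=O(h)$ and $\lambda-\kappa$ is constant on $\Uopt$, then
$D_h=\varepsilon_h+\kappa^*h+o(h)$.
\end{itemize}
The difference $\lambda-\kappa$ is constant if $\Delta(y,\cdot)$ has a unique zero for a.e.\ $y$,
which is always so under \textup{(B2)}. It is also constant if $c$ does not depend on the action.
In these cases
\[
\cJ_\alpha^{v^{h*}}(x)=V_\alpha(x)+\kappa^*(x)h+o(h)=\inf_{U\in\Uadm^h}\cJ_\alpha^U(x)+o(h).
\]
\end{theorem}

\begin{proof}
For $U^h$ we have $L=D_h/h$ and $\hat L=\inf_U\hat L+\varepsilon_h/h$. By \eqref{key1} and the
existence of a control with $R=0$, we have $|\inf_U\hat L|\le C$. So \eqref{key1} gives first
$R\le C(1+\varepsilon_h/h)$ and then (i).

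If $\varepsilon_h=O(h)$, then $R$ is bounded. Every sequence $h_n\to0$ has a subsequence along
which \eqref{key2} holds with some $v\in\Uopt$. Along it, Theorem~\ref{TD1} gives
\[
\varepsilon_h/h\to R_\infty+\lambda(v)-\lambda^*,\qquad D_h/h\to R_\infty+\kappa(v).
\]
If $\varepsilon_h=o(h)$, the first relation forces $R_\infty=0$ and $\lambda(v)=\lambda^*$, which
proves (ii). If $\lambda-\kappa$ is constant, then
$(D_h-\varepsilon_h)/h\to\kappa(v)-\lambda(v)+\lambda^*=\kappa^*$, which proves (iii).

If the zero of $\Delta(y,\cdot)$ is a.e.\ unique, all $v\in\Uopt$ agree a.e.\ and so have the same
$\xi_v$. If $c$ does not depend on the action, take $c_1=0$ in \eqref{coefD}.
\end{proof}

\section{Analysis of Ergodic Cost}
In the ergodic case $\beta_v=0$. For $v\in\Uopt$ we define
\begin{equation}\label{coefE}
\kappa(v)=\Theta_v(\Delta)=\tfrac12\xi_v(\sL Q),\qquad
\lambda(v)=\Theta_v(\Delta)-\Theta_v(c)=\tfrac12\xi_v\bigl(\sL(b_1\cdot\nabla V)\bigr).
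\end{equation}
Their infima $\kappa^*$ and $\lambda^*$ over $\Uopt$ do not depend on the initial state.

\begin{theorem}\label{TE1}
Assume \textup{(A1)--(A3)}, and \textup{(B1)} or \textup{(B2)}. Both infima are attained, and
locally uniformly in $x$,
\[
\sE_h^*(x)=\sE^*+\lambda^*h+o(h),\qquad
\inf_{U\in\Uadm^h}\sE(x,U)=\sE^*+\kappa^*h+o(h).
\]
\end{theorem}

\begin{proof}
\textbf{Step-1:} Consider horizons $T\in h\mathbb N$ with $T\ge h^{-2}$. For $U\in\Uadm^h$ put
$L_T=(I(c)-\rho)/h$ and $\hat L_T=(\hat I(c)-\rho)/h$. By It\^o's formula and Lemma~\ref{L1},
\[
I(c)=\rho+I(\Delta)+T^{-1}\bigl(V(x)-\Exp V(X_T)\bigr)=\rho+I(\Delta)+O(h^2).
\]
Hence $L_T=R+\Theta(\Delta)+O(h)$ and $\hat L_T=L_T-\Theta(c)$. By Theorem~\ref{T5}, both
\eqref{key1} and \eqref{key2} hold for $L_T$ and $\hat L_T$, with the coefficients \eqref{coefE}.

\textbf{Step-2:} Since $c$ is bounded,
\[
L:=\frac{\sE(x,U)-\rho}{h}=\limsup_{T\to\infty}L_T,\qquad
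\hat L:=\frac{\sE_h(x,U)-\rho}{h}=\limsup_{T\to\infty}\hat L_T .
\]
Attach to each control a horizon with $|\hat L_T-\hat L|\le h$. With these horizons, Step-2 of the
proof of Theorem~\ref{TD1} shows that $\inf_U\hat L\to\lambda^*$ and that $\lambda^*$ is attained.
Horizons with $|L_T-L|\le h$ give the assertions about $\kappa^*$.
\end{proof}

\begin{theorem}\label{TE2}
Assume \textup{(A1)--(A3)}, and \textup{(B1)} or \textup{(B2)}. Fix $x$, let $U^h\in\Uadm^h$, and
put
\[
\varepsilon_h=\sE_h(x,U^h)-\sE_h^*(x),\qquad D_h=\sE(x,U^h)-\sE^* .
\]
Then \textup{(i)--(iii)} of Theorem~\ref{TD2} hold with the coefficients \eqref{coefE}. The
difference $\lambda-\kappa$ is constant on $\Uopt$ if $\Delta(y,\cdot)$ has a unique zero for
a.e.\ $y$, and also if $c_1$ depends only on the action. In these cases
\[
\sE(x,v^{h*})=\sE^*+\kappa^*h+o(h)=\inf_{U\in\Uadm^h}\sE(x,U)+o(h).
\]
\end{theorem}

\begin{proof}
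As before, $L=D_h/h$, $\hat L=\inf_U\hat L+\varepsilon_h/h$ and $|\inf_U\hat L|\le C$. Choose
$T(h)\ge h^{-2}$ such that $\hat L_T\le\hat L+h$ for all $T\ge T(h)$. For these $T$, \eqref{key1}
gives $R\le C(1+\varepsilon_h/h)$. Since $L_T-\hat L_T=\Theta(c)$,
\begin{equation}\label{sand}
\liminf_{T\to\infty}\Theta(c)\le L-\hat L\le\limsup_{T\to\infty}\Theta(c).
\end{equation}
With the bound of Theorem~\ref{T5}, this proves (i).

For (ii), take $h_n\to0$ along which $D_h/h$ converges, and $T_n\ge T(h_n)$ with
$|L_{T_n}-L|\le h_n$. Along a subsequence, \eqref{key2} holds for $L_T,\hat L_T$ with some
$v\in\Uopt$, and $R_\infty+\lambda(v)\le\lim\hat L=\lambda^*$. Thus $R_\infty=0$,
$\lambda(v)=\lambda^*$ and $L\to\kappa(v)$.

For (iii), note that $\Theta_v(c)=\kappa^*-\lambda^*$ for all $v\in\Uopt$. By Lemma~\ref{L4}(ii) and
Theorem~\ref{T5}, $\Theta(c)\to\kappa^*-\lambda^*$ for every choice of $h_n\to0$ and
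$T_n\ge T(h_n)$. Then \eqref{sand} gives $L-\hat L\to\kappa^*-\lambda^*$, and (iii) follows from
Theorem~\ref{TE1}.

Almost everywhere uniqueness is treated as in Theorem~\ref{TD2}. If $c_1$ depends only on the
action, then $\sL c_1=0$ and $\lambda=\kappa$.
\end{proof}

\section{Analysis of the First-Order Coefficient}
The formulas above do not show where the loss arises, or when it is positive. We now rewrite
$\kappa$ so that they do, starting with (B1). In the ergodic case let $\varrho_v$ be the density
of $\mu_v$. It is continuous and positive, by invariance and \eqref{Aron}.

\begin{theorem}\label{TC1}
Assume \textup{(A1)}, \textup{(A2)}, \textup{(B1)}, and in the ergodic case \textup{(A3)}. For
$v\in\Uopt$, the distribution $S_v=(\nabla^2Q)(y,v(y))\D y-\nabla^2H$ is a Radon measure with values
in the nonnegative definite matrices. Put $\nu_v=\frac12\Tr(aS_v)\ge0$.
\begin{itemize}
\item[(i)] In the discounted case, $\kappa(v)$ solves $\alpha\kappa-\sL_v\kappa=\nu_v$ as a function
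of the initial state.
\item[(ii)] In the ergodic case, $\kappa(v)=\int\varrho_v\D\nu_v$.
\item[(iii)] Let $\Act=[-1,1]$, $b_1=B(x)\zeta$ and $c_1=\gamma(x)\zeta$. Put
$g=B\cdot\nabla V+\gamma$ and $\Sigma=\{g=0,\ \nabla g\ne0\}$. Then
\[
\nu_v=\frac{a\nabla g\cdot\nabla g}{|\nabla g|}\;\mathcal H^{d-1}|_\Sigma ,
\]
where $\mathcal H^{d-1}$ is Hausdorff measure. In the ergodic case, $\kappa^*>0$ if and only if
$\Sigma\neq\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step-1:} Fix $e\in\Rd$. Since $\Delta\ge0$ and $\Delta(y,v(y))=0$,
\[
\epsilon^{-2}\bigl[\Delta(y+\epsilon e,v(y))+\Delta(y-\epsilon e,v(y))-2\Delta(y,v(y))\bigr]\ge0 .
\]
Insert $\Delta=Q-H$. For a.e.\ $y$, the part containing $Q$ equals
$\int_{-1}^1(1-|\tau|)(\partial_e^2Q)(y+\tau\epsilon e,v(y))\D\tau$. It tends to
$(\partial_e^2Q)(y,v(y))$ in $L^p_{\rm loc}$, because translations are continuous in
$L^p_{\rm loc}(\Rd;C(\Act))$. The part containing $H$ converges in distributions. So $S_ve\cdot e$ is
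a nonnegative distribution for every $e$, which proves the first assertion.

If $H$ is differentiable at $y$ and $\Delta(y,\zeta)=0$, then $\nabla Q(y,\zeta)=\nabla H(y)$, since
$y$ minimizes $\Delta(\cdot,\zeta)$. The first-order terms therefore cancel, and as measures
\begin{equation}\label{nu}
2\nu_v=(\sL Q)(y,v(y))\D y-\sL_vH .
\end{equation}

\textbf{Step-2:} In the discounted case, $\kappa=\frac12H+u$, where $u$ is the discounted cost under
$v$ of $K=\frac12(\sL Q-\alpha H)\in\cK$. Approximate $K$ in $\cK$ by $C_c$ functions. Their costs
converge locally uniformly by Lemma~\ref{L2}, and in $W^{2,p}_{\rm loc}$ by \eqref{CZ}. So
$\alpha u-\sL_vu=K(\cdot,v(\cdot))$, and (i) follows from \eqref{nu}.

In the ergodic case, take smooth compactly supported cutoffs $\chi_r\uparrow1$, equal to $1$ on
$B_r(0)$, whose first two derivatives are uniformly bounded. The function $\chi_rH$ is Lipschitz with
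compact support, and its Hessian is a measure. As $a\varrho_v$ is continuous, mollification gives
$\int\varrho_v\,\sL_v(\chi_rH)=0$. The terms in which $\chi_r$ is differentiated tend to zero, because
$\mu_v$ has all moments by Lemma~\ref{L1}. Integrate \eqref{nu} against $\chi_r\varrho_v$ and let
$r\to\infty$ to get (ii).

\textbf{Step-3:} In (iii) we have $g\in W^{2,p}_{\rm loc}\subset C^1$ and $H=-|g|$. Thus
$S_v=\bar v\,\nabla^2g\D y+\nabla^2|g|$, where $\bar v(y)$ is the mean of $v(y)$. In the open set
$\mathcal O=\{\nabla g\neq0\}$, the set $\Sigma$ is a $C^1$ hypersurface and $\bar v=-\sgn g$ a.e.
Differentiating $\nabla|g|=(\sgn g)\nabla g$ gives
\[
S_v=2|\nabla g|^{-1}\,\nabla g\otimes\nabla g\;\mathcal H^{d-1}|_\Sigma\qquad\text{on }\mathcal O .
\]
It remains to show that $S_v$ vanishes off $\mathcal O$. Let $\chi\in C_c^\infty(\Rd)$, and let
$\psi\in C_c^\infty(B_1(0))$ with $\psi(0)=1$. Test $S_v$ against the continuous $W^{1,p}$ function
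$\chi\,\psi(\nabla g/\epsilon)$, and integrate by parts once in the term containing $|g|$. Since
$|\nabla|g||\le|\nabla g|$,
\[
\Bigl|\int\chi\,\psi(\nabla g/\epsilon)\D S_v\Bigr|
\le C\epsilon+C\int_{\operatorname{supp}\chi\cap\{|\nabla g|<\epsilon\}}|\nabla^2g|\D y .
\]
As $\epsilon\to0$, the left side tends to $|\int_{\mathcal O^c}\chi\D S_v|$. The right side tends to
zero, because $\nabla^2g=0$ a.e.\ on $\{\nabla g=0\}$. The last assertion follows from (ii), since
$\varrho_v>0$ and $\kappa^*$ is attained.
\end{proof}

\begin{theorem}\label{TC2}
Assume \textup{(A1)}, \textup{(A2)}, \textup{(B2)}, and in the ergodic case \textup{(A3)}. Let
$v=\Phi\circ g$ be the optimal feedback. For either criterion,
\[
\kappa^*=\xi_v(k),\qquad\text{where}\quad
k=-\frac12\sum_{i,j}a^{ij}\,\partial_ig\cdot\partial_jv
\ \ge\ \frac{\eta a_0}2\,|\nabla v|^2\quad\text{a.e.}
\]
In particular, $\kappa^*>0$ unless $v$ is constant.
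\end{theorem}

\begin{proof}
Set $\nabla g=\nabla v=0$ on the null set where $g$ or $v$ is not differentiable. Since $\Phi$ is the
gradient of $z\mapsto\min_\zeta[z\cdot\zeta+\ell(\zeta)]$, the chain rule gives
\[
\Delta(y+z,v(y))=-\int_0^1\bigl(v(y+\tau z)-v(y)\bigr)\cdot\frac{\mathrm d}{\mathrm d\tau}g(y+\tau z)\D\tau .
\]
This is bounded by $C\br y^C\br z^C|z|^2$. At a point where $g$ and $v$ are differentiable, replace
$v(y+\tau z)-v(y)$ by $\tau\nabla v(y)z+o(|z|)$ and integrate by parts in $\tau$. It follows that
\[
e_\delta(y):=\sup_{0<|z|\le\delta}|z|^{-2}
\Bigl|\Delta(y+z,v(y))+\tfrac12(\nabla g(y)z)\cdot(\nabla v(y)z)\Bigr|\to0
\]
a.e.\ as $\delta\to0$. By dominated convergence, $\norm{e_\delta}\to0$.

Use the sampled version of $v$, so that $I(\Delta)/h=\Theta(\Delta)\to\kappa^*$. Given $\sF_\ut$, the
increment $z=X_t-X_\ut$ has second moment matrix $2(t-\ut)a(X_\ut)+O(h^{3/2})$ and $j$-th absolute
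moment $O(h^{j/2})$. Splitting according to whether $|z|\le\delta$, we obtain
\[
\bigl|\Exp[\Delta(X_t,U_t)\mid\sF_\ut]-2(t-\ut)k(X_\ut)\bigr|
\le Ch\,e_\delta(X_\ut)+C_\delta h^{3/2}\br{X_\ut}^C .
\]
Integration against $\omega/h$ gives
\[
\bigl|I(\Delta)/h-(1+O(h))\hat I(k)\bigr|\le C\hat I(e_\delta)+C_\delta\sqrt h .
\]
Let $h\to0$ and then $\delta\to0$. By \eqref{Kry} and Lemma~\ref{L4}, $\kappa^*=\xi_v(k)$.

Adding \eqref{conv} at $(y,v(y'))$ and at $(y',v(y))$ gives
$-(g(y)-g(y'))\cdot(v(y)-v(y'))\ge\eta|v(y)-v(y')|^2$. Hence, at a.e.\ point,
$-\partial_eg\cdot\partial_ev\ge\eta|\partial_ev|^2$ for all $e$. Applying this to an orthonormal
eigenbasis of $a$ gives the bound on $k$. Finally, the state marginal of $\xi_v$ has a positive density
by \eqref{Aron}, so $\kappa^*=0$ forces $\nabla v=0$ a.e.
\end{proof}

\section{Appendix}
We give three one-dimensional examples. Each satisfies the hypotheses of \cite{PY} for the criterion
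considered.

\begin{example}[With ties, the chain can miss $\kappa^*$]\label{X1}
Consider ergodic cost with $\sigma=\sqrt2$, $\Act=[0,1]\times[-1,1]$ and
\[
b=\zeta_1-2\tanh x,\qquad c=4-(\sL_\zeta\sin)(x)+\zeta_1(\zeta_2-\tanh x)^2 .
\]
Assumptions (A1)--(A3) hold with $\Lyap=\cosh(x/2)$. We have $V=\sin$, $\rho=4$ and
$\Delta=\zeta_1(\zeta_2-\tanh x)^2$, and (B1) holds with $b_1=\zeta_1$, $c_1=\Delta-\zeta_1\cos x$. For
$v\in\Uopt$, \eqref{coefE} becomes
\[
\kappa(v)=\xi_v\bigl(\zeta_1\cosh^{-4}x\bigr),\qquad
\lambda(v)=\tfrac12\xi_v\bigl(\zeta_1\sL_\zeta\cos\bigr).
\]
Since $|b|\le3$, we have $\sL_\zeta\cos<0$ on $\{|x|<1/4\}$. So the optimal feedback
$v(x)=(1_{\{|x|<1/4\}},\tanh x)$ has $\lambda(v)<0$. Every minimizer of $\lambda$ therefore has
$\xi_v(\zeta_1)>0$, and hence $\kappa(v)>0$. By Theorem~\ref{TE2}, every choice of optimal policies of
the chain satisfies
\[
\liminf_{h\to0}h^{-1}\bigl(\sE(x,v^{h*})-\sE^*\bigr)>0 .
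\]
Yet the constant action $(0,0)$ has zero loss, so $\kappa^*=0$.
\end{example}

In the remaining examples the cost is discounted, $b=0$, $\sigma=1$, $\Act=[0,1]$ and
$c(x,\zeta)=\phi(\psi(x)-\zeta)$. Here $\phi\ge0$ has period $1$ and vanishes exactly on $\mathbb Z$.
Then $V_\alpha=0$, the optimal action is a.e.\ unique, and $v^{h*}(x)=\psi(x)\bmod1$.

\begin{example}[$C^2$ cannot be relaxed to $C^{1,1}$ in (B1)]\label{X2}
Let $\psi(x)=x$. The loss of $v^{h*}$ is
\[
D_h=\frac1{1-e^{-\alpha h}}\int_0^he^{-\alpha s}\,\Exp\phi(W_s)\D s .
\]
Take $\phi$ smooth off $\mathbb Z$ and equal to $z^2(2+\sin\log z^2)$ near $0$, so that $\phi'$ is
Lipschitz. Then $\Exp\phi(W_s)=2s+\operatorname{Im}(z_0s^{1+i})+O(s^2)$, where
$z_0=\Exp|W_1|^{2+2i}=2^{1+i}\Gamma(\frac32+i)/\sqrt\pi\ne0$. Hence
\[
\frac{\alpha D_h}h=1+\operatorname{Im}\frac{z_0h^i}{2+i}+O(h),
\]
which has no limit as $h\to0$.
\end{example}

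\begin{example}[No rate holds without growth bounds]\label{X3}
Let $\epsilon(h)\to0$ as $h\to0$ be given. Take $\phi(z)=1-\cos2\pi z$, and let $\psi$ be smooth with
$2\pi\psi'=N_n$ on $[n,n+\frac12]$ for $n\ge1$. Put $J_n=[n+\frac18,n+\frac38]$. Suppose that
$N_n^{-2}\le h\le h_0$, where $h_0$ is a small absolute constant. For $y\in J_n$, $s\in[h/2,h]$ and
every $\zeta$,
\[
\Exp\,c(y+W_s,\zeta)\ge1-e^{-N_n^2s/2}-2\,\mathbb P(|W_s|>\tfrac18)\ge\tfrac1{10}.
\]
So every $U\in\Uadm^h$ satisfies
\[
\cJ_\alpha^U(0)\ge\frac h{20}\sum_{k\ge1}e^{-\alpha(k+1)h}\,\mathbb P(W_{kh}\in J_n)\ge\delta_n ,
\]
where $\delta_n>0$ depends only on $n$ and $\alpha$. Choose $N_n\uparrow\infty$ such that
$\epsilon(h)\le\delta_{n+1}$ whenever $h\le N_n^{-2}$. For small $h$, apply the bound with index $n+1$,
where $N_{n+1}^{-2}<h\le N_n^{-2}$. Every control in $\Uadm^h$ then loses at least $\epsilon(h)$ from
the initial state $0$.
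\end{example}

\end{document}
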